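# In High Dimension, Every Bandit Optimization Algorithm Is a Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds for biased noisy gradient oracles constrain only those algorithms that reduce their observations to gradient estimates. We show that in high dimension this reduction loses nothing. Take any smooth function on $\mathbb R^d$, convex or not, in a uniformly random orientation, and any adaptive algorithm that makes $n=O(\sigma^2d^2)$ evaluations under Gaussian noise of variance $\sigma^2$. When $d$ and $n/d$ are large, a fixed-step gradient method reproduces the algorithm's output and its typical query in Wasserstein distance. That method combines a bounded number of classical two-point estimates linearly and uses no additional evaluations. Consequently, in this regime, the $n^{-1/3}$ error and $n^{2/3}$ regret barriers for smooth convex functions hold for all algorithms. We also obtain the exact asymptotic sample complexity of ridge bandits whose link has nonzero slope at the origin.

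## 1 Introduction

We study the minimization of a smooth function $f$ over the unit ball $B\subset\mathbb R^d$ from $n$ noisy evaluations, chosen sequentially. For convex $f$, this is *stochastic bandit convex optimization* (BCO). The usual approach is to perturb the current point, form a gradient estimate, and take a first-order step.

Hu, Prashanth, György and Szepesvári (2016) modeled this approach by an oracle whose bias and variance are traded against each other. For smooth convex functions, they proved that the oracle permits nothing better than error $n^{-1/3}$ and regret $n^{2/3}$. Their result leaves two ways forward. An analysis might use more about the estimates than their bias and variance, or an algorithm might avoid gradient estimation altogether. The second way works when $n$ is a large power of $d$: ellipsoid and Newton methods then attain the root-$n$ rate (Agarwal et al., 2013; Lattimore and György, 2023; Bakhtiari et al., 2026).

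We ask what an algorithm can gain from such freedom when the accuracy is fixed and the dimension is large. The relevant budget is then an arbitrary constant multiple of $\sigma^2d^2$. We prove that it gains nothing, on any smooth function whose orientation is unknown. This holds even if the algorithm knows the function up to rotation and has unlimited computation and memory. A suitably tuned gradient method does equally well with the same number of evaluations.

A lower bound for all algorithms can therefore be proved by checking gradient methods alone. For smooth convex functions, the check is a short second-moment calculation, and it turns the barrier of Hu et al. into a minimax lower bound. Since the simulation loses no constant factor, it also gives exact limits.

Section 2 defines the model and Section 3 states the simulation theorem. Sections 4 and 5 apply it to stochastic BCO and to ridge bandits. Earlier work is discussed in Section 6, the proofs occupy Sections 7–9, and Section 10 concludes.

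## 2 Problem Setup

*Notation:* We write $|\cdot|$ for the Euclidean norm, including the Frobenius norm of a matrix, a tensor or a tuple of vectors, and $\|\cdot\|$ for the operator norm. A random vector is *standard* if its law is $\mathsf N(0,I_d/d)$. The distance $\mathcal W(X,Y)$ is the infimum of $(\mathbb E|X-Y|^2)^{1/2}$ over couplings. The class $\mathcal S_L$ consists of all $f\in C^2(\mathbb R^d)$ with $|\nabla f|\le L$ and $\|\nabla^2f\|\le L$. For a standard $U$, let $f_\delta(x)=\mathbb Ef(x+\delta U)$.

An *algorithm* run on a function $F$ chooses $X_1,\dots,X_n\in B$ sequentially, possibly at random. It observes
$$Z_t=F(X_t)+\sigma\xi_t,$$
where the $\xi_t$ are independent $\mathsf N(0,1)$ variables, and returns $\hat X\in B$. Its *typical query* is $X_T$, where $T$ is independent and uniform on $\{1,\dots,n\}$. The law of $\hat X$ determines the optimization error, and the law of $X_T$ determines the expected regret.

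We use the Gaussian smoothing estimator (Katkovnik and Kulchitsky, 1972; Nesterov and Spokoiny, 2017).

**Definition 1 (two-point estimate).** The estimate with center $x$, radius $\delta\in(0,1]$ and batch size $b$ is
$$G=\frac db\sum_{i=1}^b\frac{Z_i^+-Z_i^-}{2\delta}\,U_i ,$$
where the $U_i$ are fresh standard vectors and $Z_i^\pm$ are observations at $x\pm\delta U_i$.

The estimate uses $2b$ evaluations. On $f$, its mean is $\nabla f_\delta(x)$, by Gaussian integration by parts.

**Definition 2 (gradient method).** A gradient method of size $k+l$ draws independent standard vectors $R_1,\dots,R_k$ and computes two-point estimates $G_1,\dots,G_l$. The center of $G_i$ is a linear combination of $R_1,\dots,R_k,G_1,\dots,G_{i-1}$. The output is a linear combination of all these vectors. The coefficients, radii and batch sizes are fixed before the run, possibly by an independent random draw from a finite list.

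Examples are minibatch gradient descent and its variants with momentum or averaging. The typical query of a gradient method is chosen uniformly among its evaluations. Its points are allowed to leave $B$. Rotating the objective simply rotates the law of its trajectory.

## 3 Main Results

Let $Q$ be uniform on $SO(d)$. The algorithm is run on $x\mapsto f(Qx)$. It may know $f$, but not $Q$.

**Theorem 1 (*Simulation*).** For all $L,m,\varepsilon>0$ there is a number $D$ with the following property. Suppose that
$$d\ge D,\qquad Dd\le n\le m\sigma^2d^2 .$$
Let $f\in\mathcal S_L$, and let $\mathcal A$ be any algorithm that makes $n$ evaluations of $f(Q\,\cdot)$. Then there is a gradient method of size at most $D$, making at most $n$ evaluations of $f$, whose output $\hat X'$ and typical query $X'$ satisfy
$$\mathcal W(Q\hat X,\hat X')\le\varepsilon,\qquad \mathcal W(QX_T,X')\le\varepsilon .$$

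The gradient method thus matches $\mathcal A$ under every Lipschitz criterion at once. Examples are function value, regret per round, gradient norm and distance to a target. Its output and typical query lie within $\varepsilon$ of $B$ in root mean square. It needs at most $D$ rounds of adaptivity and stores $O(D)$ vectors.

The proof is in Section 7. It splits each query into a center, lying in a subspace of bounded dimension, and a part that is spread over many directions. It then shows that the second part acts as Gaussian smoothing, however it was chosen. Finally, two calculations with the posterior of $Q$ show that each new direction for the centers is fresh noise plus a combination of earlier smoothed gradients.

**Remark 1.** The coefficients of the gradient method depend on $f$ and $\mathcal A$, though not on $Q$. The theorem limits what algorithms can do, but gives no tuning rule. The proof uses compactness, and we give no explicit bound on $D$.

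**Remark 2.** If $\mathcal A$ is rotation equivariant, $Q$ can be dropped. Otherwise, its worst-case loss over rotations is at least its average loss, to which the theorem applies.

## 4 Applications to Stochastic BCO

Let $\sigma=1$. For an integer $\beta\ge1$, let $\mathcal F_\beta$ consist of the functions $f\in C^\beta(\mathbb R^d)$ that are convex on $B$, vanish at $0$, and have all unit directional derivatives of orders $1,\dots,\beta$ bounded by one in absolute value. Error and regret are measured against $\min_{B/2}f$. This leaves room for perturbations and only strengthens the lower bounds. Write $\Delta_n^*$ and $R_n^*$ for the minimax error and regret over all algorithms.

**Theorem 2 (*Lower bounds*).** There is $c_\beta>0$ such that the following hold, with $m=n/d^2\ge1$.

(a) For all $d\ge4$, there are $f,g\in\mathcal F_\beta$ with this property. Every gradient method that makes at most $n$ evaluations has

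- error at least $c_\beta m^{-\beta/(2\beta+2)}$ on $f$, provided $\mathbb E|\hat X'|^2\le4$;
- regret per evaluation at least $c_\beta m^{-1/3}$ on $g$, provided $\mathbb E|X'|^2\le4$.

(b) For every $M$ there is $d_0=d_0(M,\beta)$ such that, for $d\ge d_0$ and $d^2\le n\le Md^2$,
$$\Delta_n^*\ge c_\beta\Big(\frac{d^2}{n}\Big)^{\beta/(2\beta+2)},\qquad R_n^*\ge c_\beta\,d^{2/3}n^{2/3}.$$

For $\beta\in\{1,2\}$, projected gradient descent with spherical smoothing of radius $\delta\le1/2$ has error and regret per round $O(\delta^\beta+d/(\delta\sqrt n))$ (Flaxman et al., 2005; Saha and Tewari, 2011; Hu et al., 2016). Optimizing $\delta$ gives Table 1.

| Quantity | Upper bound | Earlier lower bound | Theorem 2(b) |
|---|---|---|---|
| Error, $\beta=1$ | $m^{-1/4}$ | $m^{-1/4}$ | $m^{-1/4}$ |
| Error, $\beta=2$ | $m^{-1/3}$ | $m^{-1/2}$ | $m^{-1/3}$ |
| Regret per round, any $\beta\ge2$ | $m^{-1/3}$ | $m^{-1/2}$ | $m^{-1/3}$ |

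*Table 1: Rates in $m=n/d^2$, up to constants. The earlier bounds are the best we know to have been stated for unrestricted algorithms (Shamir, 2013; Rajaraman and Han, 2026).*

Part (a) uses the exact estimator and holds for every $n\ge d^2$. For fixed-step methods, the barrier therefore lies in the algorithm, and no finer analysis removes it. Part (b) shows that in high dimension no other algorithm removes it either. The regret bound also applies to online BCO, where the adversary may repeat one loss.

## 5 Applications to Ridge Bandits

Let $\sigma=1$ and $F(x)=\varphi(\langle v,x\rangle)$, where $v$ is an unknown unit vector. The link $\varphi\in C^2(\mathbb R)$ is known, has bounded first and second derivatives, and satisfies $\varphi'(0)\ne0$. Define
$$\vartheta(s)=\sqrt{\frac{s}{1+s}},\qquad \Psi(s)=\max_{|a|\le1}\,(1-a^2)\,\varphi'\big(a\vartheta(s)\big)^2 ,$$
and let $\Lambda(m)$ solve $\int_0^{\Lambda(m)}ds/\Psi(s)=m$.

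**Theorem 3 (*Exact learning curve*).** For $m>0$ and $n=\lfloor md^2\rfloor$,
$$\lim_{d\to\infty}\ \sup_{\mathcal A}\ \inf_{|v|=1}\ \mathbb E\langle v,\hat X\rangle=\vartheta(\Lambda(m)).$$

For $\varphi(s)=s$, the limit is $\sqrt{m/(1+m)}$. In general, the maximum over $a$ divides the length of a query between reaching a steep part of the link and perturbing around it.

## 6 Related Work

The closest lower bounds are those of Rajaraman and Han (2026). They hide the signal of a Lipschitz convex function inside an unknown tube and prove that the method of Flaxman et al. has optimal regret for $d^2\lesssim n\lesssim d^{10/3}$. Nguyen and Do (2026) study other tube geometries. Both papers work with posterior Fisher information, and our first instance in Section 8 is a version of the tube. Their results concern particular families, but hold in explicit polynomial ranges, which ours do not. Their arguments may well extend to smooth tubes. Theorem 1 differs in covering every smooth function, with no loss of constants.

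Rajaraman et al. (2024) bound the learning trajectory of ridge bandits between two differential equations, up to logarithmic factors. They emphasize links that are flat at the origin, which Theorem 3 does not cover.

Random and adversarial rotations are classical tools for extending lower bounds beyond methods that stay in the span of their gradients (Nemirovsky and Yudin, 1983). The nearest analogue of Theorem 1 that we know is the reduction of adaptive matrix–vector algorithms to block Krylov methods by Chewi et al. (2023). There the oracle already returns vectors and is linear. Celentano et al. (2020) identify optimal estimators within a class of first-order methods, for passively collected data.

Our proof borrows three devices. Lemma 2 uses a pigeonhole argument like that of correlation rounding (Raghavendra and Tan, 2012). Conditioning on the action of a random matrix on finitely many vectors follows Bolthausen (2014). Lemma 5 uses the integration by parts behind the van Trees inequality (Gill and Levit, 1995).

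## 7 Proof of the Simulation Theorem

Consider any sequence of instances $(d,n,\sigma,f,\mathcal A)$ with $f\in\mathcal S_L$ and
$$d\to\infty,\qquad n/d\to\infty,\qquad \lambda:=\frac{\sqrt n}{\sigma d}\le\sqrt m .$$
Fix $\eta\in(0,1)$. The constants $C$ and $C_0$ depend only on $L$ and $m$. We write $x\lesssim\eta$ for $x\le C\eta+o(1)$, where the limit is along the sequence with $\eta$ fixed.

Along a subsequence, we construct gradient methods of bounded size for which both squared distances in Theorem 1 are $\lesssim\eta$. This suffices. If the theorem failed, counterexamples for $D=1,2,\dots$ would form such a sequence, and a small $\eta$ would give a contradiction.

Let $\mathfrak D_t$ be the $\sigma$-field generated by the algorithm's internal randomness and $Z_1,\dots,Z_{t-1}$, and let $\mathfrak F_t=\mathfrak D_t\vee\sigma(Q)$. Then $X_t$ is $\mathfrak D_t$-measurable and $\xi_t$ is independent of $\mathfrak F_t$. Put $X_{n+1}=\hat X$. Couplings are realized on an extended probability space, using independent randomness.

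### 7.1 Tools

We use three standard facts.

**(F1)** Let $\nu$ be uniform on $SO(d')$, with the Frobenius metric, or on the unit sphere of $\mathbb R^{d'}$, where $d'\ge3$. Every positive $C^1$ probability density $\rho$ satisfies
$$\mathcal W(\rho\nu,\nu)^2\le\frac{16}{(d'-2)^2}\int|\nabla\log\rho|^2\rho\,d\nu .$$
This combines the Ricci lower bound $(d'-2)/4$ (see Meckes, 2019) with the theorems of Bakry and Émery (1985) and Otto and Villani (2000).

**(F2)** If $\nu$ is the law of $k$ independent standard vectors, then $\mathcal W(\nu',\nu)^2\le(2/d)\,\mathrm{KL}(\nu'\|\nu)$ for every law $\nu'$ (Talagrand, 1996).

**(F3)** By Gaussian concentration, a centered $K$-Lipschitz function of a standard vector has fourth moment at most $CK^4/d^2$.

For uniformly bounded random vectors $(a_t)_{t\le n}$, let $\Sigma(a)=\frac1n\sum_ta_ta_t^\top$. Call them *diffuse* if $\mathbb E\|\Sigma(a)\|\to0$. Since $\|\Sigma\|^2\le|\Sigma|^2\le\|\Sigma\|\operatorname{tr}\Sigma$, this is equivalent to $\mathbb E\langle a_T,a_{T'}\rangle^2\to0$ for independent uniform times $T,T'$. For any matrix $J$, even a random one,
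$$\frac1n\sum_t|Ja_t|^2\le|J|^2\,\|\Sigma(a)\|. \tag{1}$$

**Lemma 1.** Let $a_t,a_t'$ be uniformly bounded and $\mathfrak F_t$-measurable, with $(a_t')$ diffuse. Then $M=n^{-1/2}\sum_t\xi_ta_ta_t'^\top$ satisfies
$$\mathbb E\Big|MM^\top-\frac1n\sum_t|a_t'|^2a_ta_t^\top\Big|^2\to0 .$$
In particular, $\mathbb E\|M\|^2\to0$ if $(a_t)$ is also diffuse.

*Proof.* Let $M_t$ be the partial sum over times before $t$. The difference above equals
$$\frac1n\sum_t(\xi_t^2-1)|a_t'|^2a_ta_t^\top+\frac1{\sqrt n}\sum_t\xi_t\big(M_ta_t'a_t^\top+a_ta_t'^\top M_t^\top\big).$$
Both sums are martingales, so the second moment is $O\big(1/n+\frac1n\sum_t\mathbb E|M_ta_t'|^2\big)$. We have $M_ta_t'=\mathbb E[Ma_t'\mid\mathfrak F_t]$. By Jensen's inequality and (1), the last average is at most $\mathbb E[|M|^2\|\Sigma(a')\|]$. This tends to zero, because $\mathbb E|M|^4$ is bounded by Burkholder's inequality. ∎

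### 7.2 Decomposing the queries

A *cell* $\kappa$ consists of a level $j_\kappa\ge0$, a vector $\gamma_\kappa\in\mathbb R^{j_\kappa}$ and a radius $\delta_\kappa>0$, with $|\gamma_\kappa|^2+\delta_\kappa^2\le1$.

**Lemma 2.** There are a subsequence, an integer $k$, and a finite set $\mathcal C$ of cells, containing cells of each level $0,\dots,k-1$, with the following property. For each instance in the subsequence, there exist

- deterministic times $\tau_1\le\dots\le\tau_k=n+1$;
- orthonormal vectors $u_1,\dots,u_k$ whose span contains $\hat X$, with $u_j$ being $\mathfrak D_{\tau_j}$-measurable;
- $\mathfrak D_t$-measurable cells $\kappa_t\in\mathcal C$ of level $\#\{j:\tau_j\le t\}$;
- diffuse, $\mathfrak D_t$-measurable unit vectors $\theta_t$,

such that
$$X_t=\sum_{i\le j_{\kappa_t}}\gamma_{\kappa_t,i}\,u_i+\delta_{\kappa_t}\theta_t+V_t,\qquad \mathbb E|V_T|^2\lesssim\eta. \tag{2}$$

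*Proof.* Draw independent uniform times $T_1,T_2,\dots$. Let $X_t^{(k)}$ be the component of $X_t$ orthogonal to the span of $\{X_{T_i}:i<k,\ T_i\le t\}$, and put $r(k)=\mathbb E|X_T^{(k)}|^2$. For $K\ge k$, Pythagoras' theorem gives
$$\mathbb E|X_T^{(k)}-X_T^{(K)}|^2=r(k)-r(K).$$
Pass to a subsequence along which $r(k)$ converges for every $k$. The limits are nonincreasing and nonnegative. Fix $k$ whose limit is within $\eta$ of their infimum. If $K\to\infty$ slowly enough, then $r(k)-r(K)\le\eta+o(1)$.

The vectors $X_t^{(K)}$ are diffuse. To see this, set
$$S_t=\frac1n\sum_{s\le t}X_sX_s^\top,\qquad \hat S_t=\frac1{K-1}\sum_{i<K}\mathbb I\{T_i\le t\}X_{T_i}X_{T_i}^\top .$$
Conditioning on the run gives $\mathbb E|S_t-\hat S_t|^2\le1/(K-1)$. Also $\hat S_tX_t^{(K)}=0$, and $\langle X_s^{(K)},X_t^{(K)}\rangle=\langle X_s,X_t^{(K)}\rangle$ for $s\le t$. Therefore
$$\frac1n\sum_{s\le t}\mathbb E\langle X_s^{(K)},X_t^{(K)}\rangle^2\le(K-1)^{-1/2}.$$
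Average this over $t$. By Markov's inequality, we may fix the values of the $T_i$ so that this average and $\mathbb E|X_T^{(k)}-X_T^{(K)}|^2$ each grow by a factor of at most three.

Sort $T_1,\dots,T_{k-1}$ to obtain $\tau_1,\dots,\tau_{k-1}$. Apply Gram–Schmidt to $X_{\tau_1},\dots,X_{\tau_k}$ to obtain the $u_j$, choosing a new unit vector measurably whenever a residual vanishes. For the cells of level $j$, take a finite $\sqrt\eta$-net of
$$\{(\gamma,\delta)\in\mathbb R^j\times[0,1]:|\gamma|^2+\delta^2\le1\}$$
whose points have $\delta>0$. Let $\kappa_t$ be the cell of the required level that is nearest to the pair formed by the coordinates of $X_t-X_t^{(k)}$ and the number $|X_t^{(K)}|$.

If $|X_t^{(K)}|\ge\sqrt\eta$, let $\theta_t=X_t^{(K)}/|X_t^{(K)}|$. Otherwise let $\theta_t$ be coordinate vector number $1+(t\bmod d)$. Then
$$\|\Sigma(\theta)\|\le\eta^{-1}\|\Sigma(X^{(K)})\|+\frac1d+\frac1n,\qquad |V_t|\le|X_t^{(k)}-X_t^{(K)}|+4\sqrt\eta .\qquad∎$$

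From now on, $\bar k=k+|\mathcal C|$ is fixed. We rotate everything by $Q$, and write
$$Y_t=QX_t,\quad g_t=\nabla f(Y_t),\quad q_j=Qu_j,\quad \phi_t=Q\theta_t,\quad y_\kappa=\sum_i\gamma_{\kappa,i}q_i,\quad \mu_\kappa=\nabla f_{\delta_\kappa}(y_\kappa).$$
Note that $t<\tau_j$ if and only if $j_{\kappa_t}<j$.

### 7.3 Diffuse directions act as smoothing

For $j\le k+1$, let $\mathfrak G_j=\mathfrak D_{\tau_j}\vee\sigma(q_1,\dots,q_{j-1})$, where $\tau_{k+1}=n+1$. Given $\mathfrak G_j$, the matrix $Q$ lies in the fiber $\{Q:Qu_i=q_i\text{ for }i<j\}$, an isometric copy of $SO(d-j+1)$. By Bayes' rule, its density with respect to the uniform measure on the fiber is proportional to $e^{\ell_j}$, where
$$\ell_j(Q)=-\frac1{2\sigma^2}\sum_{t<\tau_j}\big(Z_t-f(QX_t)\big)^2 .$$
Let $A$ be skew-symmetric, with $Aq_i=0$ for $i<j$. Regarding $\xi_t=(Z_t-f(QX_t))/\sigma$ as a function of $Q$, we have
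$$\frac{d}{ds}\ell_j(e^{sA}Q)\Big|_{s=0}=\frac1\sigma\sum_{t<\tau_j}\xi_t\langle g_t,AY_t\rangle. \tag{3}$$

**Lemma 3.** There is a standard vector $U$, independent of $(\mathfrak G_{k+1},T)$, with $\mathbb E|\phi_T-U|^2\to0$. Moreover, the vectors
$$\tilde g_t=\nabla f(y_{\kappa_t}+\delta_{\kappa_t}\phi_t)-\mu_{\kappa_t}$$
are diffuse.

*Proof.* By (3) and orthogonality of martingale increments,
$$\mathbb E|\nabla\ell_{k+1}|^2\le\sigma^{-2}\,\mathbb E\Big|\sum_t\xi_tg_tY_t^\top\Big|^2\le mL^2d^2 .$$
Hence (F1) provides $Q'$, uniform on the fiber given $\mathfrak G_{k+1}$, with $\mathbb E|Q-Q'|^2\le C$. By (1),
$$\mathbb E|(Q-Q')\theta_T|^2\le\mathbb E\min\{4,\ |Q-Q'|^2\|\Sigma(\theta)\|\}\to0 .$$

By diffuseness, the inner products of $\theta_T$ and $\theta_{T'}$ with each other and with $u_1,\dots,u_k$ tend to zero in probability. Given $(\mathfrak G_{k+1},T,T')$, their images under $Q'$ are therefore close to a uniform orthonormal pair in a subspace of codimension $k$. Such a pair is at $\mathcal W$-distance $o(1)$ from two independent standard vectors. Thus $(\phi_T,\phi_{T'})$ is within $o(1)$, in mean square, of a pair $(U,U')$ of independent standard vectors that is independent of $(\mathfrak G_{k+1},T,T')$.

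Replace $(\phi_T,\phi_{T'})$ by $(U,U')$ in $\langle\tilde g_T,\tilde g_{T'}\rangle$. This changes its second moment by $o(1)$. Given $(\mathfrak G_{k+1},T,T',U')$, the result is a centered $2L^2$-Lipschitz function of $U$. Its second moment tends to zero by (F3). ∎

### 7.4 The new directions

For $j\le k+1$, define
$$H_j=\operatorname{span}\big(\{q_i:i<j\}\cup\{\mu_\kappa:j_\kappa<j\}\big).$$
This subspace is determined by $q_1,\dots,q_{j-1}$ and has dimension at most $\bar k$. For $j\le k$, write
$$q_j=s_j+z_j,\qquad s_j\in H_j,\quad z_j\perp H_j,\qquad \zeta_j=z_j/|z_j| .$$
Here $z_j\ne0$ almost surely, because the posterior has a density. Since $\zeta_j\in H_{j+1}\cap H_j^\perp$, the $\zeta_j$ are orthonormal. Each $\zeta_j$ is $\mathfrak F_{\tau_j}$-measurable. Set
$$N_\kappa=\frac1{\sqrt n}\sum_{t:\kappa_t=\kappa}\xi_t\phi_t,\qquad \bar\mu_j=\lambda\sum_{j_\kappa<j}\delta_\kappa\langle N_\kappa,\zeta_j\rangle\,\mu_\kappa\in H_j .$$

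We first simplify (3). Put $\tilde Y_t=Y_t-y_{\kappa_t}=\delta_{\kappa_t}\phi_t+QV_t$. By (2) and smoothness,
$$\big|g_t\tilde Y_t^\top-\delta_{\kappa_t}(\mu_{\kappa_t}+\tilde g_t)\phi_t^\top\big|\le2L|V_t| .$$
Define $\Xi_j$ by
$$\frac\lambda{\sqrt n}\sum_{t<\tau_j}\xi_tg_t\tilde Y_t^\top=\lambda\sum_{j_\kappa<j}\delta_\kappa\mu_\kappa N_\kappa^\top+\Xi_j .$$
Then $\Xi_j=\mathbb E[\Xi_k\mid\mathfrak F_{\tau_j}]$. Split $\Xi_k=\Xi'+\Xi''$, where $\Xi'$ collects the terms with $\tilde g_t$. Lemmas 1 and 3 give $\mathbb E\|\Xi'\|^2\to0$, while (2) gives $\mathbb E|\Xi''|^2\lesssim\eta$.

Let $r_j=(\Xi_j-\Xi_j^\top)\zeta_j$. By Jensen's inequality and orthonormality,
$$\sum_j\mathbb E|r_j|^2\le8k\,\mathbb E\|\Xi'\|^2+8\,\mathbb E|\Xi''|^2\lesssim\eta. \tag{4}$$
Now take $a\perp q_1,\dots,q_{j-1}$ and $A=a\zeta_j^\top-\zeta_ja^\top$. For $j_\kappa<j$, we have $Ay_\kappa=0$ and $\mu_\kappa\perp\zeta_j$. Since $1/\sigma=d\lambda/\sqrt n$, equation (3) becomes
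$$\frac d{ds}\ell_j(e^{sA}Q)\Big|_{s=0}=d\,\langle a,\bar\mu_j+r_j\rangle. \tag{5}$$

Taking $a\perp H_j$ shows that $\zeta_j$ is fresh noise. Taking $a\in H_j$ determines $s_j$.

**Lemma 4.** There are independent standard vectors $U_1,\dots,U_k$ with $\sum_j\mathbb E|\zeta_j-U_j|^2\lesssim\eta$.

*Proof.* Condition on $\mathfrak G_j$, and let $\mathbb E_0$ denote expectation under the uniform measure on the fiber. Left multiplication by a rotation of $H_j^\perp$ preserves this measure and rotates $\zeta_j$. The posterior density of $\zeta_j$ on the unit sphere of $H_j^\perp$ is therefore
$$\rho(\zeta)\propto\mathbb E_0[e^{\ell_j(Q)}\mid\zeta_j=\zeta].$$
For $a$ orthogonal to $H_j$ and to $\zeta$, put $A=a\zeta^\top-\zeta a^\top$. With the same normalization,
$$\rho(e^{sA}\zeta)\propto\mathbb E_0[e^{\ell_j(e^{sA}Q)}\mid\zeta_j=\zeta].$$
Differentiate at $s=0$, using $A\zeta=a$, $a\perp\bar\mu_j$ and (5). This gives
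$$\langle\nabla\log\rho(\zeta_j),a\rangle=d\,\big\langle a,\mathbb E[r_j\mid\mathfrak G_j,\zeta_j]\big\rangle .$$

The uniform law on this sphere is at $\mathcal W$-distance $o(1)$ from the standard law. By (F1), we can thus couple $\zeta_j$ with a conditionally standard $U_j$ so that $\mathbb E|\zeta_j-U_j|^2\le C\,\mathbb E|r_j|^2+o(1)$.

Do this successively, with fresh randomness. Then $U_j$ is independent of $\mathfrak G_j$ together with the earlier randomization, and these determine $U_1,\dots,U_{j-1}$. Summing and applying (4) completes the proof. ∎

Let $P_j$ be the orthogonal projection onto $\{q_1,\dots,q_{j-1}\}^\perp$.

**Lemma 5.** The vectors $e_j=s_j-|z_j|P_j\bar\mu_j$ satisfy $\sum_j\mathbb E|e_j|^2\lesssim\eta$.

*Proof.* Condition on $\mathfrak G_j$. The vector $e_j$ lies in $P_jH_j\subset H_j$. Fix a unit vector $a$ in that subspace. Consider the vector field $Q\mapsto AQ$ on the fiber, where $A=az_j^\top-z_ja^\top$ now depends on $Q$. Write $\partial$ for differentiation along this field. From $\partial q_j=Aq_j=|z_j|^2a-\langle a,s_j\rangle z_j$, we get
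$$\partial\langle a,s_j\rangle=|z_j|^2,\qquad \partial A=-\langle a,s_j\rangle A .$$

Let $h_1,\dots,h_{d'}$ be an orthonormal basis of $H_j^\perp$, so that $d'\ge d-\bar k$. Our field is the combination of the divergence-free fields $(ah_i^\top-h_ia^\top)Q$ with coefficients $\langle h_i,q_j\rangle$. Along the $i$th field, the $i$th coefficient has derivative $-\langle a,s_j\rangle$. The divergence of our field is therefore $-d'\langle a,s_j\rangle$. Using (5), define
$$S=\partial\ell_j-d'\langle a,s_j\rangle=d\,|z_j|\langle a,\bar\mu_j+r_j\rangle-d'\langle a,s_j\rangle .$$
Integration by parts on the compact fiber gives $\mathbb E[S^2\mid\mathfrak G_j]=-\mathbb E[\partial S\mid\mathfrak G_j]$. Differentiating (3), we obtain
$$-\partial S=d'|z_j|^2+\frac1{\sigma^2}\sum_{t<\tau_j}\langle g_t,AY_t\rangle^2-\frac1\sigma\sum_{t<\tau_j}\xi_t\Big(\nabla^2f(Y_t)[AY_t,AY_t]+\langle g_t,(A^2+\partial A)Y_t\rangle\Big).$$

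Since $|A|\le\sqrt2$, the absolute value of the last term is at most
$$\frac C\sigma\Big(\Big|\sum_{t<\tau_j}\xi_t\nabla^2f(Y_t)\otimes Y_t\otimes Y_t\Big|+\Big|\sum_{t<\tau_j}\xi_tg_tY_t^\top\Big|\Big).$$
These sums are martingales, and $|\nabla^2f|\le L\sqrt d$. The unconditional expectation of this bound is thus at most $C\sqrt{nd}/\sigma=o(d^2)$.

In the middle term, $AY_t=A\tilde Y_t$, so
$$\langle g_t,AY_t\rangle^2\le2\langle g_t,a\rangle^2\langle\zeta_j,\tilde Y_t\rangle^2+2\langle g_t,\zeta_j\rangle^2\langle a,\tilde Y_t\rangle^2 .$$
Sum over $a$ in a $\mathfrak G_j$-measurable orthonormal basis of $P_jH_j$, and then over $j$. The result is at most $4L^2|\Pi\tilde Y_t|^2$, where $\Pi$ projects onto $H_{k+1}$. By (1) and (2),
$$\mathbb E|\Pi\tilde Y_T|^2\le2\bar k\,\mathbb E\|\Sigma(\theta)\|+2\,\mathbb E|V_T|^2\lesssim\eta .$$
There are at most $k\bar k$ pairs $(j,a)$, and $n/\sigma^2\le md^2$. Hence $\sum_{j,a}\mathbb ES^2/d^2\lesssim\eta$. Finally,
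$$\langle a,e_j\rangle=-S/d+|z_j|\langle a,r_j\rangle+(1-d'/d)\langle a,s_j\rangle ,$$
and (4) finishes the proof. ∎

### 7.5 Constructing the gradient method

Let $w_\kappa^0$ be the fraction of rounds spent in cell $\kappa$. Let $w_\kappa$ be the multiple of $\eta/\bar k$ in $[w_\kappa^0+\eta/\bar k,\ w_\kappa^0+2\eta/\bar k)$, so that $\sum_\kappa w_\kappa\le1+2\eta$. Define
$$c_{\kappa j}=\mathbb I\{j_\kappa<j\}\frac{\langle N_\kappa,\zeta_j\rangle}{\sqrt{w_\kappa}},\qquad p_j=\zeta_j+\bar\mu_j+\frac{e_j}{|z_j|}.$$
Then $\bar\mu_j=\lambda\sum_\kappa c_{\kappa j}\sqrt{w_\kappa}\,\delta_\kappa\mu_\kappa$.

**Lemma 6.** There is an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\lesssim\eta$ on which the following hold:

1. $\|c\|\le1$, $\sum_j|\bar\mu_j|^2\le C$ and $\min_j|z_j|\ge1/C$.
2. Every $y\in B\cap\operatorname{span}(q_1,\dots,q_j)$ equals $\sum_{i\le j}\alpha_ip_i$ for some $\alpha$ with $|\alpha|\le C_0$.

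*Proof.* Apply Lemma 1 with $a_t'=\phi_t$ and with $a_t\in\mathbb R^{\mathcal C}$ the indicator vector of $\kappa_t$. It shows that the Gram matrix of the $N_\kappa$ differs from $\operatorname{diag}(w^0)$ by a term that tends to zero in probability. Without its indicator, $c$ would therefore have squared operator norm at most $(1+\eta/\bar k)^{-1}+o_{\mathbb P}(1)$.

If $j_\kappa\ge j$, then $\langle N_\kappa,\zeta_j\rangle$ is a martingale sum over times $t\ge\tau_j$. Its second moment is at most $\mathbb E\|\Sigma(\theta)\|\to0$. Thus $\mathbb P(\|c\|>1)\to0$.

Let $\mathcal E=\{\|c\|\le1,\ \sum_j|e_j|^2\le1/4\}$. Lemma 5 bounds $\mathbb P(\mathcal E^c)$. On $\mathcal E$, we have $\sum_j|\bar\mu_j|^2\le3mL^2$ and $1=|q_j|\le|z_j|(1+|\bar\mu_j|)+1/2$. This proves the first claim.

Since $P_jp_j=q_j/|z_j|$, the vectors $p_1,\dots,p_j$ and $q_1,\dots,q_j$ have the same span. Since $p_j-\zeta_j\in H_j$, the matrix $\Gamma=(\langle\zeta_i,p_j\rangle)_{i,j}$ is triangular with unit diagonal. Its singular values $\varsigma_i$ have product one, so
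$$\sum_i\big(\varsigma_i^2-1-\log\varsigma_i^2\big)=|\Gamma|^2-k\le\sum_j|p_j-\zeta_j|^2\le C .$$
Each summand is nonnegative, which forces $\min_i\varsigma_i\ge1/C_0$. Hence $|\sum_i\alpha_ip_i|\ge|\Gamma\alpha|\ge|\alpha|/C_0$. ∎

Add an index $*$ for the output, with $j_*=k$ and $y_*=Q\hat X$. Put $\lambda'=\lambda/\sqrt{1+2\eta}$. A *program* is a triple $\pi=(w,c,\alpha)$ in which

- the $w_\kappa$ are positive multiples of $\eta/\bar k$ with sum at most $1+2\eta$;
- $\|c\|\le1$, and $c_{\kappa j}=0$ for $j_\kappa\ge j$;
- $\alpha_\kappa\in\mathbb R^{j_\kappa}$ and $|\alpha_\kappa|\le C_0$, for $\kappa\in\mathcal C\cup\{*\}$.

The programs form a compact set that does not depend on $d$. Given an input $\omega\in(\mathbb R^d)^k$, a program determines points $x_\kappa=x_\kappa(\pi,\omega)$ by
$$\hat p_j=\omega_j+\lambda'\sum_{j_\kappa<j}c_{\kappa j}\sqrt{w_\kappa}\,\delta_\kappa\nabla f_{\delta_\kappa}(x_\kappa),\qquad x_\kappa=\sum_{i\le j_\kappa}\alpha_{\kappa i}\hat p_i. \tag{6}$$

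This recursion is stable, with a constant that does not depend on $k$. Indeed, for two inputs let $\Delta_j=\sum_{i\le j}|\hat p_i-\hat p_i'|^2$. Then
$$\Delta_j\le2|\omega-\omega'|^2+2mL^2C_0^2\sum_{j_\kappa<j}w_\kappa\Delta_{j_\kappa}.$$
As $\sum_\kappa w_\kappa\le3$, the discrete Gronwall inequality gives
$$\max_\kappa|x_\kappa(\pi,\omega)-x_\kappa(\pi,\omega')|\le C|\omega-\omega'|. \tag{7}$$

**Lemma 7.** Let $G$ be a two-point estimate whose center $x$ is determined by the past, with $b\to\infty$. Then
$$\frac{\sqrt{2b}\,\delta}{\sigma d}\big(G-\nabla f_\delta(x)\big)$$
is within $o(1)$, in mean square, of a standard vector that is independent of the past.

*Proof.* The observation noise contributes $(2b)^{-1/2}\sum_i(\xi_i^+-\xi_i^-)U_i$. Given the $\xi_i^\pm$, this is a standard vector times a factor distributed as $\sqrt{\chi_b^2/b}$.

The remaining contribution is centered, with second moment at most
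$$(2\sigma^2)^{-1}\,\mathbb E\big[(f(x+\delta U)-f(x-\delta U))^2|U|^2\big].$$
The difference is an odd $2L$-Lipschitz function of $U$. By (F3) and Cauchy–Schwarz, the bound is at most $C/(\sigma^2d)\le Cd/n\to0$. ∎

**Proof of Theorem 1.** *The run follows a program.* On $\mathcal E$, Lemma 6 supplies a program $\pi$ with $y_\kappa=x_\kappa(\pi,\omega)$ for all $\kappa\in\mathcal C\cup\{*\}$, where $\omega_j=p_j-(\lambda'/\lambda)\bar\mu_j$. On this event,
$$\sum_j|\omega_j-\zeta_j|^2\le C\eta^2+C\sum_j|e_j|^2 .$$
Off $\mathcal E$, keep $w$ and set $c=0$ and $\alpha=0$. Let $\mathbf U=(U_1,\dots,U_k)$ come from Lemma 4. Since $|y_\kappa|\le1$, Lemmas 4–6 and (7) give
$$\mathbb E\max_\kappa|y_\kappa-x_\kappa(\pi,\mathbf U)|^2\lesssim\eta. \tag{8}$$

*The program can be drawn in advance.* By induction in (6), for fixed $w$ the points $x_\kappa$ are $C'(1+|\omega|)$-Lipschitz in $(c,\alpha)$. The constant $C'$ depends only on $\bar k$, $L$ and $m$. We may therefore round $\pi$ to a finite set $\mathcal P$ of programs, independent of $d$, while keeping both $w$ and (8).

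The mutual information between $\mathbf U$ and the rounded $\pi$ is at most $\log|\mathcal P|$. Apply (F2) given $\pi$. It produces a copy of $\mathbf U$ that is independent of $\pi$, at mean-square distance at most $2\log|\mathcal P|/d$. By (7), we may thus assume in (8) that $\pi$ and $\mathbf U$ are independent.

*The program can be implemented.* The gradient method draws $\pi$ from its law. It processes the cells in order of level. At cell $\kappa$, it computes an estimate $G_\kappa$ with center $\sum_i\alpha_{\kappa i}\hat p_i$, radius $\delta_\kappa$ and batch size $b_\kappa=\lfloor w_\kappa n/(2+4\eta)\rfloor$, where
$$\hat p_j=\lambda'\sum_{j_\kappa<j}c_{\kappa j}\sqrt{w_\kappa}\,\delta_\kappa G_\kappa+\sum_{i\le k}\big[(I-c^\top c)^{1/2}\big]_{ij}R_i .$$
It returns $\sum_i\alpha_{*i}\hat p_i$. It has size $\bar k$ and makes at most $n$ evaluations.

We have $\lambda'\sqrt{w_\kappa}=(1+o(1))\sqrt{2b_\kappa}/(\sigma d)$. By Lemma 7, the method obeys (6) with an input that is within $o(1)$, in mean square, of
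$$\omega_j=\sum_\kappa c_{\kappa j}\nu_\kappa+\sum_i\big[(I-c^\top c)^{1/2}\big]_{ij}R_i .$$
Given $\pi$, the $\nu_\kappa$ and $R_i$ are independent standard vectors. Since $c^\top c+(I-c^\top c)=I$, so are the $\omega_j$. By (7) and (8), we can therefore couple the two runs so that the method's centers and output, denoted by $x_\kappa$, satisfy
$$\mathbb E\max_\kappa|y_\kappa-x_\kappa|^2\lesssim\eta .$$
Taking $\kappa=*$ proves the claim for the output.

By (2) and Lemma 3, $QX_T$ is at squared $\mathcal W$-distance $\lesssim\eta$ from $y_{\kappa_T}+\delta_{\kappa_T}U$, with $U$ standard and independent. Given the run, $\kappa_T$ has law $w^0$. The method's typical query has the law of $x_\kappa+\delta_\kappa U$, where $\kappa$ is drawn with probability proportional to $b_\kappa$. These two laws on $\mathcal C$ are at total variation distance $\lesssim\eta$. Couple the cells optimally and use the same $U$. Since $|y_\kappa|\le1$ and $\delta_\kappa\le1$, the second claim follows. ∎

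## 8 Proof of the Lower Bounds

Fix a unit vector $v$ and an orthogonal projection $P$ of rank $\lfloor d/2\rfloor$ with $Pv=0$. The projection $P'=I-P-vv^\top$ has rank at least $d/4$. For a gradient method, let $\delta'$ denote the radius used at its typical query.

**Lemma 8.** Suppose that $f\in\mathcal S_L$ depends only on $\langle v,x\rangle$ and $Px$, and that $\delta|\langle v,\nabla f_\delta(x)\rangle|\le\Omega(\delta)$ for all $x$ and $\delta$. Let $X$ be the output or the typical query of a gradient method that makes at most $md^2$ evaluations. If $\mathbb E|X|^2\le4$, then
$$|\mathbb E\langle v,X\rangle|\le4\sqrt{m\,\mathbb E\,\Omega(\delta')^2}.$$

*Proof.* First fix the coefficients, radii and batch sizes, and let $x=\sum_ia_iG_i+\sum_ia_i'R_i$. The vectors $P'G_i$ are martingale differences. The observation noise alone gives $\mathbb E|P'G_i|^2\ge d^2/(8b_i\delta_i^2)$. Hence
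$$\mathbb E|x|^2\ge\frac{d^2}8\sum_i\frac{a_i^2}{b_i\delta_i^2},\qquad |\mathbb E\langle v,x\rangle|\le\sum_i\frac{|a_i|\,\Omega(\delta_i)}{\delta_i}.$$
By Cauchy–Schwarz and $2\sum_ib_i\le md^2$,
$$(\mathbb E\langle v,x\rangle)^2\le4m\,\mathbb E\,\Omega(\delta')^2\;\mathbb E|x|^2 .$$
This applies to the output and to each center. A query has the same mean as its center and a larger second moment. Averaging over the queries and the initial draw, with Cauchy–Schwarz, finishes the proof. ∎

**Proof of Theorem 2.** Let $\psi(x)=\sqrt{1+|Px|^2}-1$. Its directional derivatives of each positive order are bounded independently of $d$.

*Error.* Fix a convex $\Phi\in C^\infty(\mathbb R)$ that vanishes on $(-\infty,0]$ and has $\Phi'=1$ on $[1/2,\infty)$. Fix also $\chi\in C^\infty(\mathbb R)$ with $0\le\chi'\le1$, equal to the identity on $[-16,\infty)$ and constant on $(-\infty,-17]$. Then $-17\le\chi(s)\le s+s^2/64$. Up to an additive constant, define
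$$f(x)=h\Big[\psi(x/\rho)+\Phi\big(1-\chi(\langle v,x\rangle)-\psi(x/\rho)\big)\Big],\qquad \rho=m^{-1/(2\beta+2)},\quad h=c\rho^\beta .$$

The map $(a,b)\mapsto a+\Phi(b-a)$ is convex and nondecreasing in each argument, so $f$ is convex on $B$. The derivatives of $f$ of order $j\ge1$ are $O_j(h\rho^{-j})$. Thus $f\in\mathcal F_\beta$ if $c=c(\beta)$ is small. Monotonicity and the tangent to $\Phi$ at $1/2$ give
$$f(x)-f(v/2)\ge h\big(1/2-\chi(\langle v,x\rangle)\big). \tag{9}$$

The derivative of $f$ along $v$ has absolute value at most $h$, and it vanishes when $|Px|\ge19\rho$. A centered Gaussian gives the most mass to the centered ball among all balls of a given radius. Therefore
$$\mathbb P(|Px+\delta PU|\le19\rho)\le\mathbb P(\delta|PU|\le19\rho)\le\frac{19\rho}\delta\,\mathbb E|PU|^{-1}=O(\rho/\delta).$$
Lemma 8 applies with $\Omega=O(h\rho)=O(c/\sqrt m)$. For small $c$, it gives $\mathbb E\langle v,\hat X'\rangle\le1/8$. By (9), the error is at least $h(1/2-1/8-1/16)\ge h/4$. This proves the first claim of (a).

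For $m\le M$, we have $f\in\mathcal S_L$ with $L$ depending only on $M$ and $\beta$. Theorem 1, with $\varepsilon=1/8$, shows that every algorithm has $\mathbb E\langle v,Q\hat X\rangle\le1/4$ once $d$ is large. By (9), its error averaged over $Q$ is at least $h/4$. Since $\mathcal F_\beta$ is rotation invariant, the first claim of (b) follows.

*Regret.* Let $g(x)=c'\psi(x)-h\langle v,x\rangle$, where now $h=cm^{-1/3}$. For small $c'$ and $c$, this function is in $\mathcal F_\beta\cap\mathcal S_1$.

The function $\psi_\delta$ is even and convex, and $\psi(\delta U)\ge\delta^2\psi(U)$. Hence $c'\psi_\delta(x)\ge c'\psi_\delta(0)\ge c''\delta^2$, with $c''>0$ depending only on $c'$. Put $\bar\delta^2=\mathbb E\delta'^2$ and apply Lemma 8 with $\Omega(\delta)=h\delta$. For small $c$, we get
$$\mathbb Eg(X')\ge c''\bar\delta^2-4\sqrt m\,h^2\bar\delta\ge-4mh^4/c''\ge-h/8 .$$
Since $g(v/2)=-h/2$, this proves the second claim of (a). Theorem 1, with $\varepsilon=cM^{-1/3}/8$, then gives every algorithm regret at least $nh/4$ on average over $Q$. ∎

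**Remark 3.** Some upper bound on $n$ is necessary in Theorem 1. Take the first instance with $\beta=2$, and let $n$ be a sufficiently large power of $d$. An algorithm with error $\tilde O(\mathrm{poly}(d)/\sqrt n)$ has $\mathbb E\langle v,Q\hat X\rangle\ge1/2-o(1)$ by (9). A gradient method with $\mathbb E|\hat X'|^2\le4$ reaches at most $1/8$.

## 9 Proof for Ridge Bandits

The function $\Psi$ is continuous, positive and bounded. It is also nondecreasing, since for $s>0$ it equals $\max_{|r|\le\vartheta(s)}(1-r^2/\vartheta(s)^2)\varphi'(r)^2$.

**Upper bound.** It suffices to average over $v$. Apply the construction of Section 7 to $f=\varphi(\langle v,\cdot\rangle)$, with $v$ fixed, and to any sequence of algorithms. Every $\mu_\kappa$ is a multiple of $v$, with
$$|\mu_\kappa|=|\varphi'(\langle v,y_\kappa\rangle)|+O(d^{-1/2}).$$
At level zero, this is nonzero for large $d$. Thus $v\in H_1$, and every $\zeta_j$ is orthogonal to $v$.

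Work on $\mathcal E$, and set
$$\Lambda_j=\lambda^2\sum_{j_\kappa<j}w_\kappa\delta_\kappa^2|\mu_\kappa|^2,\qquad e=\Big(\sum_j|e_j|^2\Big)^{1/2}+d^{-1/2}.$$
Since $\|c\|\le1$, we have $\sum_{i\le j}|\bar\mu_i|^2\le\Lambda_j$. By Lemma 6, $y_\kappa$ is within $Ce$ of $\sum_i\alpha_{\kappa i}(\zeta_i+\bar\mu_i)$. The component of this vector orthogonal to $v$ has length $|\alpha_\kappa|$, and its component along $v$ has length at most $|\alpha_\kappa|\sqrt{\Lambda_{j_\kappa}}$. Therefore
$$|\langle v,y_\kappa\rangle|\le\vartheta(\Lambda_{j_\kappa})\,|y_\kappa|+Ce,\qquad\kappa\in\mathcal C\cup\{*\}. \tag{10}$$

For a cell, $|y_\kappa|^2+\delta_\kappa^2\le1$, so (10) gives $\delta_\kappa^2|\mu_\kappa|^2\le\Psi(\Lambda_{j_\kappa})+Ce$. It follows that
$$\Lambda_{j+1}-\Lambda_j\le m\big(\Psi(\Lambda_j)+Ce\big)\sum_{j_\kappa=j}w_\kappa .$$
As $\Psi$ is nondecreasing, summation yields
$$\int_0^{\Lambda_k}\frac{ds}{\Psi(s)+Ce}\le m(1+2\eta).$$
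Now use (10) with $\kappa=*$. We have $\mathbb Ee^2\lesssim\eta$ and $\mathbb P(\mathcal E^c)\lesssim\eta$. Letting $d\to\infty$ and then $\eta\to0$ bounds every subsequential limit of $\mathbb E\langle v,Q\hat X\rangle$ by $\vartheta(\Lambda(m))$.

**Achievability.** Use $J$ estimates, each with batch size $\lfloor n/(2J)\rfloor$. Start from the vector $S_0=0$ and the number $s_0=0$. At step $i$, let $a_i$ attain the maximum in $\Psi(s_i)$. Note that $|a_i|<1$ and $a_0=0$. Compute $G_i$ with center $a_iS_i/|S_i|$, read as $0$ for $i=0$, and with radius $\delta_i=\sqrt{(1-1/J)(1-a_i^2)}$. Put $\varphi_i'=\varphi'(a_i\vartheta(s_i))$ and update
$$S_{i+1}=S_i+\frac mJ\delta_i^2\varphi_i'\,G_i,\qquad s_{i+1}=s_i+\frac mJ\delta_i^2\varphi_i'^2=s_i+\frac mJ\Big(1-\frac1J\Big)\Psi(s_i).$$

By Lemma 7 and induction, $S_i=s_iv+\sqrt{s_i}\,U+o_{\mathbb P}(1)$ for a standard vector $U$. For $i\ge1$, it follows that $\langle v,S_i\rangle/|S_i|\to\vartheta(s_i)$ in probability.

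Since $a_i^2+\delta_i^2<1$, each query leaves $B$ with probability exponentially small in $d$. The algorithm returns $0$ if a query would leave $B$, and returns $S_J/|S_J|$ otherwise. Its expected correlation with $v$ is the same for every $v$ and tends to $\vartheta(s_J)$. As $J\to\infty$, the Euler iterates $s_J$ converge to $\Lambda(m)$. ∎

## 10 Conclusions

At fixed accuracy and in high dimension, linear combinations of two-point gradient estimates can do everything that noisy evaluations permit on a smooth function of unknown orientation. The barrier of Hu et al. is therefore a minimax barrier in this regime.

Two questions remain open. The first is how fast $n/(\sigma^2d^2)$ may grow before the simulation fails. The second concerns the error for $\beta\ge3$, where our lower bound $m^{-\beta/(2\beta+2)}$ does not match the rate $m^{-(\beta-1)/(2\beta)}$ of higher-order smoothing (Bach and Perchet, 2016).
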